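# On asymptotic minimaxity of distance tests in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance test rejects the absence of a signal when a seminorm of the observation is large, and it is judged on the signals for which the same seminorm is large. In Gaussian white noise, the tests given by $L_2$-norms of kernel estimators are asymptotically minimax in this sense. We determine how far this principle extends to the statistics $\int\|\hat S(t)\|^2dt$, where $\hat S$ is given by a finite rank kernel with values in a Banach space $X$. The smallest asymptotic efficiency in nonparametric problems is exactly $m/M$, where $m$ and $M$ are the best constants in the two parallelogram inequalities for $X$. Thus the principle holds for all kernels only in inner product spaces. If each seminorm may be replaced by a uniformly equivalent one, the minimax rate can always be attained if and only if $X$ has cotype 2. For linear hypotheses the corresponding condition is type 2 of the dual space. Finally, every bounded, symmetric and distinguishable set of signals lies in the set of alternatives of some distance test, with an arbitrarily small increase of the minimax type II error.

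*Mathematics Subject Classification.* 62G10, 62G20, 46B07.

*Keywords and phrases.* Signal detection, distance tests, kernel-based tests, asymptotic minimaxity, efficiency, uniform convexity, cotype.

## 1. Introduction

Consider the Gaussian white noise model
$$dY(t)=S(t)\,dt+\epsilon\,dW(t),\qquad t\in[0,1],$$
with an unknown signal $S\in L_2(0,1)$. The hypothesis is $S=0$.

Many nonparametric tests estimate the signal, measure the distance from the estimate to the hypothesis, and reject if it is large. Ermakov proposed to judge such a test on all alternatives that are far from the hypothesis in the same distance, without smoothness assumptions. He proved asymptotic minimaxity in this sense for the Kolmogorov, omega-square and chi-squared tests [8, 9], and then for $L_2$-norms of kernel estimators [10]. He also observed that quadratic minimax tests for smooth signals [7] can be read as distance tests for larger sets of alternatives.

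This leaves two questions about the approach as a whole. For which distances is the distance test minimax? Can every minimax problem be put in this form?

The later results known to us concern particular distances. For independent coordinates with equal variances, the $\ell_p$-norm test has the optimal rate against $\ell_p$-separated alternatives (Ingster and Suslina [11], Kock and Preinerstorfer [14]). The empirical $\ell_1$-distance is rate optimal for testing uniformity [6] and, up to logarithms, for tolerant testing [13]. For unequal variances the known optimal tests use reweighted statistics [5, 22]. For cones, the likelihood ratio test may be suboptimal [23]. For arbitrary sets of directions, Abdalla, Paouris and Vershynin [1] give a lower bound on the detection radius and attain it under regularity conditions. We know of no earlier description of the norms for which distance tests are optimal.

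By a *distance* we mean a nonzero continuous seminorm $N$ on $L_2(0,1)$ of finite rank. Thus $N(S)$ depends on finitely many coefficients $\int\varphi_iS\,dt$ in an orthonormal system. The statistic $N(Y)$ is obtained by substituting $\int\varphi_i\,dY$ for them.

Let $X\ne\{0\}$ be a real Banach space with norm $\|\cdot\|$. Denote by $\mathcal N(X)$ the class of distances
$$N(S)^2=\int_0^1\Big\|\int_0^1K(t,s)S(s)\,ds\Big\|^2dt,\qquad K(t,s)=\sum_{i=1}^nk_i(t)\varphi_i(s),\tag{1.1}$$
where $k_i\in L_2(0,1;X)$. The statistics of [10] correspond to $X=\mathbb R$; see Remark 2.1 for infinite rank. The subclass with kernels not depending on $t$ is denoted by $\mathcal N_0(X)$. It describes testing the mean of a Gaussian vector in $X$ with an arbitrary covariance of finite rank.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Write $\beta(L,S)$ for the type II error probability of a test $L$, and put
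$$\rho(L,N)=\inf\{\rho:\ \beta(L,S)\le\beta\ \text{ whenever }N(S)\ge\rho\},\qquad \rho^*(N)=\inf_L\rho(L,N).$$
The last infimum is over all tests of level $\alpha$. The *distance test* $L_N$ is the test of size $\alpha$ that rejects for large $N(Y)$. Its *efficiency* is
$$e(N)=\rho^*(N)^2/\rho(L_N,N)^2\le1.$$
Both radii are proportional to $\epsilon$. Hence $e(N)$ is a ratio of sample sizes, and we put $\epsilon=1$ from now on.

We obtain the following answers.

1. The smallest asymptotic efficiency in $\mathcal N(X)$ is given by an exact formula. It equals one only if $X$ is a Hilbert space (Theorem 2.1).
2. A bounded multiplicative change of each distance in $\mathcal N(X)$ can make the tests uniformly rate optimal if and only if $X$ has cotype 2. In that case a factor arbitrarily close to one suffices (Theorem 2.2).
3. If the distance can be chosen freely, the approach covers every bounded, symmetric and distinguishable set of alternatives, with an arbitrarily small loss of power (Theorem 2.4).

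The necessity parts of 1 and 2 use the integration in $t$ in (1.1). Theorem 2.3 dispenses with it for the classical spaces. Linear hypotheses are treated in Section 3. Regression and density models are not considered.

**Remark 1.1.** If $N$ depends on $n$ coefficients, the remaining coefficients can serve only for randomization in the minimax problem. We may therefore assume that we observe $\theta+Z$ in $\mathbb R^n$, with $Z$ standard normal. We may also assume, when convenient, that $N$ is a norm there. Step functions $k_i$ show that $\mathcal N(X)$ contains all nonzero seminorms $(\sum_l\|u_l\theta\|^2)^{1/2}$ with finitely many linear maps $u_l:\mathbb R^n\to X$. Note also that $\rho(L,N)$ and $\rho^*(N)$ are nondecreasing and homogeneous in $N$.

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $\alpha,\beta$. The Euclidean norm and the norm of $L_2(0,1)$ are denoted by $|\cdot|$. For a matrix $B\ge0$ we put $|x|_B^2=\langle Bx,x\rangle$, and we write $\|B\|_{HS}$ and $\|B\|_{op}$ for its Hilbert–Schmidt and operator norms. The variables $\varepsilon_i$ are independent random signs, and $g,g_i$ are standard normal. Finally, $1-\Phi(x_\alpha)=\alpha$ and $x_{\alpha\beta}=x_\alpha+x_\beta>0$.

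## 2. Main results

### 2.1. Efficiency of the distance test

Put $\sigma(N)=\sup\{N(S):|S|\le1\}$. We call a sequence of distances $N_j$ *nonparametric* if
$$\sigma(N_j)/\rho^*(N_j)\to0.$$
This means that no single direction accounts for the detection radius. For the kernels of [10] with bandwidth $h$, the ratio has order $h^{1/4}$.

Let $m=m(X)$ and $M=M(X)$ be the infimum and the supremum of
$$\frac{\|x+z\|^2+\|x-z\|^2-2\|x\|^2}{2\|z\|^2},\qquad x,z\in X,\ z\ne0.\tag{2.1}$$
These are the constants of 2-uniform convexity and 2-uniform smoothness (see [2]). We have $0\le m\le1\le M\le\infty$, and we put $m/\infty=0$.

**Theorem 2.1.** *For every Banach space $X$,*
$$\inf\ \liminf_{j\to\infty}e(N_j)=\frac{m(X)}{M(X)},$$
*where the infimum is over all nonparametric sequences in $\mathcal N(X)$. Moreover, $e(N)\ge c\,m(X)/M(X)$ for every $N\in\mathcal N(X)$.*

The equality $m=M$ is the parallelogram law. So the distance tests have asymptotic efficiency one for all nonparametric sequences exactly when the norm of $X$ comes from an inner product.

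If $m/M>0$, induction gives
$$m\sum\|x_i\|^2\le E\Big\|\sum\varepsilon_ix_i\Big\|^2\le M\sum\|x_i\|^2.$$
By Kwapień's theorem [15], such a two-sided inequality makes $X$ isomorphic to a Hilbert space. Hence $X$ has an equivalent norm whose distance tests are uniformly rate optimal exactly when it is isomorphic to a Hilbert space. The efficiency itself is not preserved by isomorphisms: $m/M=0$ for the two-dimensional space $\ell_p^2$ whenever $p\ne2$.

**Remark 2.1.** The lower bounds on efficiency also hold for infinite rank. They hold for $N(S)=\|KS\|_{L_2(0,1;X)}$ whenever $K$ is a bounded operator and $\sum g_iK\varphi_i$ converges almost surely for an orthonormal basis $\varphi_i$. This includes the convolution kernels of [10].

**Remark 2.2.** Exact minimaxity already fails for histogram kernels. Let $\nu$ be a fixed norm on $\mathbb R^k$ that is not given by an inner product, and let $N_J(\theta)^2=\sum_{j\le J}\nu(\theta_j)^2$ on $(\mathbb R^k)^J$. Then $\limsup_Je(N_J)<1$.

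Both remarks are proved at the end of Section 4.

### 2.2. Equivalent distances

Theorem 2.1 suggests changing the distance slightly. For $D\ge1$ put
$$e_D(N)=\sup\Big\{\frac{\rho^*(N)^2}{\rho(L_{N'},N)^2}:\ N'\text{ is a distance},\ N\le N'\le DN\Big\}.$$
A test $L_{N'}$ that is rate optimal for the alternatives of $N$ is also rate optimal for its own alternatives, with the loss of a factor $D$ in the radius.

The space $X$ has *cotype 2* if
$$\sum\|x_i\|^2\le C_2^2\,E\Big\|\sum\varepsilon_ix_i\Big\|^2$$
for some $C_2=C_2(X)$ and all finite families $x_i$. It has *type 2* if the reverse inequality holds with some constant. The spaces $L_p$ and the Schatten classes have cotype 2 for $1\le p\le2$ [21]. In particular this covers the $L_1$-norm and the trace norm.

**Theorem 2.2.** *If $X$ has cotype 2, then for every $D>1$ and every $N\in\mathcal N(X)$,*
$$e_D(N)\ge c\,\min(1,D-1)^2\,C_2(X)^{-4}.$$
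*If $X$ does not have cotype 2, then $\inf\{e_D(N):N\in\mathcal N(X)\}=0$ for every $D<\infty$.*

**Remark 2.3.** The new distance depends on the kernel. In general it also depends on $\alpha,\beta$ and is obtained from a minimax theorem. If $m(X)>0$, as for $L_p$ and the Schatten classes with $1<p\le2$ [2], there is an explicit choice. Let $A$ minimize $\|A\|_{HS}$ subject to $N\le|\cdot|_A$, let $0<\delta\le1$, and put
$$N'(y)^2=(1+\delta)\min_a\big\{N(a)^2+\delta^{-1}|y-a|_A^2\big\}.\tag{2.2}$$
Then $N\le N'\le\sqrt{1+\delta}\,N$ and $\rho(L_{N'},N)^2\le C\delta^{-1}m^{-2}\rho^*(N)^2$.

Theorem 2.2 concerns rates. We do not know whether, under cotype 2, $\inf_Ne_D(N)\to1$ as $D\to\infty$.

### 2.3. Kernels not depending on $t$

Recall that $\ell_p$ is *finitely representable* in $X$ if every $\ell_p^n$ embeds in $X$ with distortion arbitrarily close to one.

**Theorem 2.3.** *Let $\ell_p$ be finitely representable in $X$, where $1\le p<\infty$.*

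*(i) If $p\ne2$, then $e(N_j)\to0$ for some nonparametric sequence in $\mathcal N_0(X)$.*

*(ii) If $p>2$, there are $N_n\in\mathcal N_0(X)$ of rank $2n$ such that $e_D(N_n)=O\big(n^{-(p-2)/(2p^2)}\big)$ for every fixed $D$.*

Let $X$ be $L_p(0,1)$ or a Schatten class, with $1\le p\le\infty$. For $p=\infty$, every $\ell_q$ is finitely representable in $X$. It follows that the distance tests of $\mathcal N_0(X)$ are uniformly rate optimal exactly when $p=2$. They can be made so by a bounded change of distance exactly when $p\le2$.

### 2.4. Arbitrary sets of alternatives

For $V\subset L_2(0,1)$ put $\beta^*(V)=\inf_L\sup_{S\in V}\beta(L,S)$, the infimum being over tests of level $\alpha$. We call $V$ *distinguishable* if $\beta^*(V)<1-\alpha$.

**Theorem 2.4.** *Let $V=-V$ be nonempty, bounded and distinguishable. For every $\eta>0$ there is a distance $N$ such that*
$$V\subset\{S:N(S)\ge1\},\qquad \sup_{N(S)\ge1}\beta(L_N,S)\le\beta^*(V)+\eta.$$

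Thus $L_N$ is minimax up to $\eta$ both for $V$ and for its own, larger, set of alternatives. Letting $\eta\to0$ along any family of such problems gives asymptotically minimax distance tests. The optimal tests for $V$ need not be quadratic or asymptotically normal.

## 3. Main results. Parametric hypothesis

Let the hypothesis be $S\in\Theta$, where $\Theta$ is a linear subspace of any dimension. The distance to the hypothesis is
$$N_\Theta(S)=\inf_{S_0\in\Theta}N(S-S_0).$$
The seminorm $N_\Theta$ vanishes on $\Theta$. By Remark 1.1 we may use only coefficients orthogonal to its null space, and their distribution is the same for all $S\in\Theta$. Hence all radii coincide with those for the hypothesis $S=0$ and the distance $N_\Theta$. Denote by $\mathcal N_{\rm lin}(X)$ the class of all nonzero $N_\Theta$ with $N\in\mathcal N(X)$.

**Theorem 3.1.** *Theorem 2.1 holds with $\mathcal N_{\rm lin}(X)$ in place of $\mathcal N(X)$. For each $1<D<\infty$,*
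$$\inf\{e_D(N):N\in\mathcal N_{\rm lin}(X)\}>0$$
*if and only if the dual space $X^*$ has type 2.*

For $X=L_p(0,1)$ this condition is $1<p\le2$. So $L_1$-distance tests can always be repaired for a simple hypothesis, but not for all linear hypotheses.

## 4. Proof of Theorem 2.1

We use three known inequalities. For a matrix $\Sigma\ge0$, Pinsker's inequality and $s-\log(1+s)\le s^2/2$ give
$$\mathrm{TV}\big((I+\Sigma)^{1/2}Z,\ Z\big)\le\tfrac12\|\Sigma\|_{HS},\tag{4.1}$$
where TV is the total variation distance between the laws.

For a centered Gaussian vector $G$ and a seminorm $N$ with $EN(G)^2>0$, we have (Latała [16])
$$P\big(N(G)\le s\,(EN(G)^2)^{1/2}\big)\le Cs,\qquad s>0.\tag{4.2}$$

Finally, let $v^2=\operatorname{Var}\phi(Z)>0$. The second order Poincaré inequality (Chatterjee [4]) states that
$$\sup_x\Big|P\Big(\frac{\phi(Z)-E\phi(Z)}v\le x\Big)-\Phi(x)\Big|\le\frac C{v^2}\big(E|\nabla\phi|^4\big)^{1/4}\big(E\|\nabla^2\phi\|_{op}^4\big)^{1/4}.\tag{4.3}$$
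By mollification it applies to functions with Lipschitz gradient.

For a function $\phi$ on $\mathbb R^n$ put
$$\Delta_\phi(\theta)=E\phi(Z+\theta)-E\phi(Z).$$
The lemmas of this section are proved after the main argument.

**Lemma 4.1.** *Let $\phi$ be even and convex, with Lipschitz gradient. Suppose that $H=\frac12\nabla^2\phi$ satisfies $\|H\|_{HS}\le h$ and $\|H\|_{op}\le\lambda\le h$ almost everywhere, where $h>0$. Then*
$$2\|EH(Z)\|_{HS}^2\le\operatorname{Var}\phi(Z)\le2h^2,\qquad E|\nabla\phi(Z)|^4\le Ch^4,\tag{4.4}$$
$$\operatorname{Var}\big(\phi(Z+\theta)-\phi(Z)\big)\le4\lambda\Delta_\phi(\theta).\tag{4.5}$$
*The test of size $\alpha$ that rejects for large $\phi$ has type II error at most $\beta$ whenever $\Delta_\phi(\theta)\ge Ch$.*

The next lemma is the Gaussian prior argument of [7, 10] in finite dimension.

**Lemma 4.2.** *For every distance $N$ and every $\Sigma\ge0$ with $\|\Sigma\|_{HS}=1$,*
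$$\rho^*(N)^2\ge c\,EN(\Sigma^{1/2}Z)^2.\tag{4.6}$$
*For nonzero $B\ge0$, the ratio $\rho^*(|\cdot|_B)^2/\|B\|_{HS}$ lies between $c$ and $C$. It tends to $\sqrt2\,x_{\alpha\beta}$ when $\|B\|_{op}/\|B\|_{HS}\to0$.*

**Lower bound on efficiency.** We may assume $m>0$ and $M<\infty$. Let $N\in\mathcal N(X)$, $\phi=N^2$ and $\sigma=\sigma(N)$. Integration in $t$ gives
$$mN(z)^2\le\tfrac12\big(\phi(y+z)+\phi(y-z)\big)-\phi(y)\le MN(z)^2.\tag{4.7}$$
This is the only property of $N$ that we use. It implies
$$\Delta_\phi(\theta)\ge mN(\theta)^2.\tag{4.8}$$
It also shows that $\phi$ and $M\sigma^2|\cdot|^2-\phi$ are convex, so $\nabla\phi$ is Lipschitz.

Consider the compact convex set of matrices
$$\mathcal B=\{B\ge0:\ mN^2\le|\cdot|_B^2\le MN^2\}.$$
By (4.7) it contains $H(y)$ for almost all $y$, and therefore it contains $EH(Z)$. Choose $B\in\mathcal B$ with the largest Hilbert–Schmidt norm, and call this norm $h$. Monotonicity of $\rho^*$ gives
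$$M^{-1}\rho^*(|\cdot|_B)^2\le\rho^*(N)^2\le m^{-1}\rho^*(|\cdot|_B)^2.\tag{4.9}$$
By Lemma 4.2, $\rho^*(N)^2\ge ch/M$. By Lemma 4.1 and (4.8), $\rho(L_N,N)^2\le Ch/m$. Hence $e(N)\ge cm/M$.

Now let $N$ run through a nonparametric sequence. Since $\rho^*(N)^2\le Ch/m$, we have $\lambda:=M\sigma^2=o(h)$. Every matrix in $\mathcal B$ has operator norm at most $\lambda$. So (4.9) and Lemma 4.2 give
$$\rho^*(N)^2\ge(\sqrt2\,x_{\alpha\beta}+o(1))\,h/M.\tag{4.10}$$

Since $EH(Z)\ge(m/M)B$, it follows from (4.4) that $\sqrt2(m/M)h\le v\le\sqrt2h$. The right-hand side of (4.3) is therefore $O(\lambda/h)$, and $\phi(Z)$ is asymptotically normal.

Fix $\eta>0$ and suppose $mN(\theta)^2\ge(1+\eta)\sqrt2\,x_{\alpha\beta}h$. By (4.8), $\Delta_\phi(\theta)\ge(1+\eta)x_{\alpha\beta}v$. By (4.5),
$$\phi(Z+\theta)=\phi(Z)+\Delta_\phi(\theta)(1+o_P(1))$$
uniformly in such $\theta$. The type II error is thus at most $\Phi(x_\alpha-(1+\eta)x_{\alpha\beta})+o(1)$, which is eventually less than $\beta$. Hence
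$$\rho(L_N,N)^2\le(\sqrt2\,x_{\alpha\beta}+o(1))\,h/m.$$
Together with (4.10) this gives $\liminf e(N_j)\ge m/M$.

**Upper bound on efficiency.** If $\dim X=1$, then $m=M$, and the Euclidean norms on $\mathbb R^n$ form a nonparametric sequence. Let $\dim X\ge2$. The idea is to put the relevant noise where the squared norm is most curved, and the signal where it is least curved.

For an injective linear map $u:\mathbb R^2\to X$ and a unit vector $z$ in its range, put
$$F(s)=E\|ug+sz\|^2,\qquad\varkappa(u,z)=\tfrac12F''(0).$$
Here $g$ is standard normal in $\mathbb R^2$. The function $F$ is even and smooth, being a Gaussian convolution.

**Lemma 4.3.** *We have $\inf\varkappa(u,z)\le m$ and $\sup\varkappa(u,z)\ge M$.*

Fix two pairs $(u_1,z_1)$ and $(u_2,z_2)$, with functions $F_1,F_2$ and values $\varkappa_1>0$, $\varkappa_2$. Fix $t>0$ with $t\varkappa_2<x_{\alpha\beta}\varkappa_1$. By Lemma 4.3, it suffices to find a nonparametric sequence with $\limsup e\le x_{\alpha\beta}/t$.

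Take coordinates $y=(y_0,\dots,y_k)\in\mathbb R^{k+1}$ and $x=(x_{ij})$, where $x_{ij}\in\mathbb R^2$, $0\le i\le k$, $1\le j\le J$. For $R>0$ define $N\in\mathcal N(X)$ by
$$N(x,y)^2=\sum_{i=1}^k\frac1J\sum_{j=1}^J\|Ru_1x_{ij}+y_iz_1\|^2+\frac1J\sum_{j=1}^J\|Ru_2x_{0j}+y_0z_2\|^2.$$
With $C_u$ depending on $u_1,u_2$, we have
$$N(0,y)=|y|,\qquad N(x,y)\le|y|+C_uRJ^{-1/2}|x|.\tag{4.11}$$

Let $\theta$ be the signal whose only nonzero coordinate is $y_0=(t\sqrt{2k})^{1/2}$. Denote the observed $y$-coordinates by $Y_i$. Fix $k$ and $R$ and let $J\to\infty$. Both under the hypothesis and under $\theta$, the law of large numbers shows that $N(Y)^2$ converges in probability to
$$R^2\sum_{i=1}^kF_1(Y_i/R)+R^2F_2(Y_0/R).$$
Subtract the constant $R^2(kF_1(0)+F_2(0))$ and let $R\to\infty$. The limit is
$$T_k=\varkappa_1\sum_{i=1}^kY_i^2+\varkappa_2Y_0^2.$$
Its distribution function is continuous and strictly increasing on $(0,\infty)$. So $\beta(L_N,\theta)$ converges, in this iterated limit, to the error of the size $\alpha$ test based on $T_k$. As $k\to\infty$, the latter error tends to $\Phi(x_\alpha-t\varkappa_2/\varkappa_1)>\beta$. Therefore, for large $k$, we can choose $R$ so that for all large $J$
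$$\rho(L_N,N)^2\ge t\sqrt{2k}.\tag{4.12}$$

To bound $\rho^*(N)$, apply the chi-squared test of level $1/k$ to the $x$-coordinates. It has error at most $\beta$ when $|x|\ge C_kJ^{1/4}$. For smaller $x$, the last term in (4.11) is at most one if $J$ is large. Combine this test with the chi-squared test of level $\alpha-1/k$ for the $y$-coordinates. We obtain
$$\rho^*(N)^2\le(x_{\alpha\beta}+o(1))\sqrt{2k}.$$
With (4.12) this gives $\limsup e\le x_{\alpha\beta}/t$. By (4.11) and (4.6), $\sigma(N)\le2$ and $\rho^*(N)\ge ck^{1/4}$. So the sequence is nonparametric, and Theorem 2.1 is proved.

**Proof of Lemma 4.1.** Let $\phi_l$ be the Hermite component of $\phi$ of degree $l$. Only even degrees occur. We have $E\phi_2^2=2\|EH(Z)\|_{HS}^2$ and
$$E|\nabla\phi|^2=\sum_ll\,E\phi_l^2,\qquad 4E\|H\|_{HS}^2=\sum_ll(l-1)E\phi_l^2.$$
This gives the variance bounds and $E|\nabla\phi|^2\le4h^2$. The function $|\nabla\phi|$ is $2\lambda$-Lipschitz, so Gaussian concentration bounds its fourth moment.

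A convex function with $2\lambda$-Lipschitz gradient satisfies
$$|\nabla\phi(y+\theta)-\nabla\phi(y)|^2\le4\lambda\big(\phi(y+\theta)-\phi(y)-\langle\nabla\phi(y),\theta\rangle\big).$$
Put $y=Z$ and note that $E\nabla\phi(Z)=0$. The Gaussian Poincaré inequality now gives (4.5).

The critical value of the test is at most $E\phi(Z)+h\sqrt{2/\alpha}$. Also $\operatorname{Var}\phi(Z+\theta)\le4h^2+8h\Delta_\phi(\theta)$. Chebyshev's inequality gives the last assertion. ∎

**Proof of Lemma 4.2.** Put $d=1-\alpha-\beta$, and let $\theta$ be a centered Gaussian signal with covariance $d\Sigma$. By (4.1), every test of level $\alpha$ accepts $\theta+Z$ with probability at least $\beta+d/2$. If its error on $\{N\ge\rho\}$ is at most $\beta$, then $P(N(\theta)<\rho)\ge d/2$. Now (4.2) gives (4.6).

Normalize $\|B\|_{HS}=1$. The bounds $c$ and $C$ follow from (4.6) with $\Sigma=B$ and from Lemma 4.1.

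Suppose that the eigenvalues $b_i$ of $B$ tend to zero uniformly. Then $(|Z|_B^2-\operatorname{tr}B)/\sqrt2$ is asymptotically standard normal. By (4.5), $\limsup\rho^*(|\cdot|_B)^2\le\sqrt2\,x_{\alpha\beta}$.

Conversely, take the Gaussian prior with covariance $tB$. Then $|\theta|_B^2\to t$ in probability. Under the hypothesis the logarithm of the likelihood ratio is
$$\frac12\sum_i\Big(\frac{tb_i}{1+tb_i}Z_i^2-\log(1+tb_i)\Big).$$
It is asymptotically normal with mean $-t^2/4$ and variance $t^2/2$. The smallest Bayes type II error therefore tends to $\Phi(x_\alpha-t/\sqrt2)$. This exceeds $\beta$ for every $t<\sqrt2\,x_{\alpha\beta}$. ∎

**Proof of Lemma 4.3.** Let $x,z$ be linearly independent, with $\|z\|=1$. The function $f(r)=\|x+rz\|^2$ is convex. Its second derivative is a measure $\mu$ with $\mu[-T,T]=O(T)$ as $T\to\infty$.

For $r_0\in\mathbb R$ and $\eta>0$ put $ug=g_1(x+r_0z)+\eta g_2z$. Then
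$$F(s)=E\Big[g_1^2\,f\Big(r_0+\frac{\eta g_2+s}{g_1}\Big)\Big].$$
Given $g_1$, the second derivative at zero is the integral with respect to $\mu$ of the normal density with mean $r_0$ and variance $\eta^2/g_1^2$. We may average over $g_1$, because $F''(0)=\eta^{-2}E[(g_2^2-1)\|ug\|^2]$ and the same formula holds conditionally. The ratio $g_2/g_1$ has the Cauchy law, so
$$2\varkappa(u,z)=\frac1\pi\int\frac{\eta\,\mu(dr)}{\eta^2+(r-r_0)^2}.$$
As $\eta\to0$, these functions of $r_0$ converge vaguely to $\mu$. Hence
$$f(s)+f(-s)-2f(0)=\int(s-|r|)_+\,\mu(dr),\qquad s>0,$$
lies between $2s^2\inf\varkappa$ and $2s^2\sup\varkappa$. This bounds (2.1) for linearly independent pairs, and by continuity for all pairs. ∎

**Proof of Remark 2.1.** Assume $m/M>0$. Put $N^{(k)}(S)=N(P_kS)$, where $P_k$ projects onto the first $k$ basis functions. Then $\sigma(N^{(k)})\le\sigma(N)$ and $\rho^*(N^{(k)})\le\rho^*(N)$.

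Under every signal, $N^{(k)}(Y)\to N(Y)$ almost surely. The limit has no atoms, because the norm is strictly convex. Under the hypothesis its support is $[0,\infty)$. So critical values and error probabilities converge, and
$$\rho(L_N,N)\le\liminf_k\rho(L_{N^{(k)}},N^{(k)}).$$
The nonasymptotic bound therefore passes to $N$. It also gives $\liminf_k\rho^*(N^{(k)})^2\ge c(m/M)\rho^*(N)^2$. Hence sufficiently long truncations of a nonparametric sequence are nonparametric, and the asymptotic bound passes to the limit too. ∎

**Proof of Remark 2.2.** Write $E\nu(g+z)^2=E\nu(g)^2+|z|_Q^2+O(|z|^4)$. The matrix $Q$ is positive definite, since $\nu^2$ is convex and is not affine on any line. Let $\gamma$ be the minimum of $|z|_Q^2/\nu(z)^2$. Lemma 4.2 gives
$$\rho^*(N_J)^2\le(x_{\alpha\beta}+o(1))\sqrt{2J}\,\|Q\|_{HS}/\gamma.$$
Take all $\theta_j$ equal to the same minimizer, of length of order $J^{-1/4}$. With $v^2=\operatorname{Var}\nu(g)^2$, the central limit theorem gives
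$$\rho(L_{N_J},N_J)^2\ge(x_{\alpha\beta}+o(1))\sqrt J\,v/\gamma.$$
The second Hermite component of $\nu^2$ has variance $2\|Q\|_{HS}^2$. Since $\nu^2$ is not a quadratic form, $v^2>2\|Q\|_{HS}^2$. ∎

## 5. Proofs of Theorems 2.2, 2.3, 2.4 and 3.1

**Proof of Theorem 2.2. Sufficiency.** We use only that $N$ is a norm on $\mathbb R^n$ satisfying the cotype inequality with constant $C_2$. For $N\in\mathcal N(X)$ this follows by integration in $t$. Conditioning on $|g_i|$ shows that the inequality also holds with $g_i$ in place of $\varepsilon_i$.

*Step 1. A lower bound for $\rho^*(N)$.* Let $A$ minimize $\|A\|_{HS}$ subject to $N\le|\cdot|_A$, and put $h=\|A\|_{HS}$. We argue as in John's theorem [12].

Let $\Gamma$ be the set of Euclidean unit vectors with $N(x)=|x|_A$. The matrices $xx^T$, $x\in\Gamma$, generate a closed convex cone. Suppose that $A$ is outside this cone. Then there is a symmetric $B$ with $\operatorname{tr}(AB)<0$ and $\langle Bx,x\rangle\ge0$ on $\Gamma$. Adding a small multiple of the identity makes the second inequality strict. For small $s>0$ the matrix $A+sB$ is then admissible and has smaller norm, a contradiction.

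Thus $A=\sum x_ix_i^T$ with $N(x_i)=|x_i|_A$, and so $\sum N(x_i)^2=h^2$. By (4.6) with $\Sigma=A/h$,
$$\rho^*(N)^2\ge\frac ch\,EN\Big(\sum g_ix_i\Big)^2\ge\frac{ch}{C_2^2}.\tag{5.1}$$

Fix $0<\delta\le1$ and put
$$\rho^2=C_1C_2^2h/\delta^2,\qquad w^2=EN(Z)^2,$$
where $C_1=C_1(\alpha,\beta)$ is large. We shall find $N'$ such that
$$N\le N'\le(1+C\delta)N,\qquad\rho(L_{N'},N)\le C\rho.\tag{5.2}$$
By (5.1), the choice $\delta=c\min(1,D-1)$ then proves the assertion.

The triangle and Markov inequalities give $\rho(L_N,N)\le Cw$. So if $\rho>w$, we take $N'=N$. Assume from now on that $\rho\le w$.

*Step 2. Reduction of the variance.* Consider the Moreau envelope
$$\Psi(y)=\min_a\big\{N(a)^2+\delta^{-1}|y-a|_A^2\big\}.$$
It is the square of a norm. Since $N(y)\le N(a)+|y-a|_A$, the Cauchy–Schwarz inequality gives
$$N^2/(1+\delta)\le\Psi\le N^2.\tag{5.3}$$
The function $\delta^{-1}|\cdot|_A^2-\Psi$ is a supremum of affine functions, hence convex. So $\nabla\Psi$ is Lipschitz and $0\le\frac12\nabla^2\Psi\le A/\delta$.

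Let $\mathcal C$ be the set of even convex functions $\psi$ such that
$$\psi(0)=0,\qquad\delta^{-1}|\cdot|_A^2-\psi\ \text{ is convex},\qquad\psi\le N^2+4wN.$$
The norm $N$ may be flat in some directions near typical values of $Z$. The next lemma supplies a correction that responds to all alternatives at once.

**Lemma 5.1.** *There is $\psi\in\mathcal C$ such that $\Delta_\psi(\theta)\ge\rho^2/(5C_2^2)$ whenever $N(\theta)\ge\rho$.*

*Step 3. The new norm.* Put $\phi=\Psi+\delta\psi$. Then $0\le\frac12\nabla^2\phi\le2A/\delta$. Since $\Delta_\Psi\ge0$, for $N(\theta)\ge\rho$ we have
$$\Delta_\phi(\theta)\ge\frac{\delta\rho^2}{5C_2^2}=\frac{C_1h}{5\delta}.$$
The function $\phi$ is strictly increasing along rays. So there is $r$ such that $\Omega=\{\phi\le r^2\}$ has Gaussian measure $1-\alpha$. By Lemma 4.1, if $C_1$ is large, the test with acceptance region $\Omega$ has error at most $\beta$ on $\{N\ge\rho\}$.

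The set $\Omega$ is a symmetric convex body. By (5.3) it lies in $\{N\le\sqrt{1+\delta}\,r\}$, and then (4.2) gives $r\ge cw$. If $N(y)\le r$, we therefore have
$$\phi(y)\le(1+\delta)N(y)^2+4\delta wN(y)\le(1+C\delta)\,rN(y).$$
Hence
$$\{N\le r/(1+C\delta)\}\subset\Omega\subset\{N\le\sqrt{1+\delta}\,r\}.$$
Let $N'$ be $\sqrt{1+\delta}\,r$ times the Minkowski functional of $\Omega$. Then $\Omega$ is the acceptance region of $L_{N'}$, and (5.2) holds. ∎

**Proof of Lemma 5.1.** The construction is related in spirit to Pisier's renorming of spaces with martingale cotype [18]. Here only ordinary cotype is available. We therefore build a function for each prior and then apply a minimax theorem.

Let $\pi$ be a finitely supported probability measure on $\{N=\rho\}$. Let $\theta_i$ be independent with law $\pi$. Put $U_0=0$ and $U_j=\sum_{i\le j}\varepsilon_i\theta_i$. By cotype, $EN(U_j)^2\ge j\rho^2/C_2^2$. Let $k$ be the first index with $EN(U_k)^2\ge4w^2$. Since $\rho\le w$, we have $k\le5C_2^2w^2/\rho^2$. Define
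$$\psi_\pi(y)=\frac1k\sum_{j=0}^{k-1}E\big(\Psi(y+U_j)-\Psi(U_j)\big).$$
For $j<k$ we have $EN(U_j)\le2w$. The triangle inequality for $\sqrt\Psi$ and (5.3) then give $\psi_\pi\le N^2+4wN$. The convexity conditions are inherited from $\Psi$, and $\psi_\pi$ is even because $U_j$ is symmetric. So $\psi_\pi\in\mathcal C$.

The function $\Delta_{\psi_\pi}$ is even, and its average over $\pi$ telescopes:
$$\int\Delta_{\psi_\pi}\,d\pi=\frac1k\big(E\Psi(Z+U_k)-E\Psi(Z)\big)\ge\frac{2w^2-w^2}k\ge\frac{\rho^2}{5C_2^2}.$$
Here we used Jensen's inequality, $E\Psi(Z+U_k)\ge E\Psi(U_k)$, and (5.3).

The functions in $\mathcal C$ are nonnegative, convex and have a common quadratic bound. So $\mathcal C$ is convex and compact for locally uniform convergence, and each map $\psi\mapsto\Delta_\psi(\theta)$ is affine and continuous on it. By the minimax theorem [20], a single $\psi\in\mathcal C$ satisfies the required inequality on the whole sphere $\{N=\rho\}$. Since $\Delta_\psi$ is even and convex, it is nondecreasing along rays. ∎

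**Proof of Remark 2.3.** The norm $\sqrt\Psi$ is a quotient of the norm $(N(a)^2+\delta^{-1}|b|_A^2)^{1/2}$. The left inequality in (4.7) passes to quotients, as shown in the proof of Theorem 3.1 below. Hence $\Delta_\Psi\ge m\Psi\ge mN^2/2$. Lemma 4.1 gives $\rho(L_{N'},N)^2\le Ch/(m\delta)$ for the distance (2.2). It remains to apply (5.1) with $C_2^2\le1/m$. ∎

The negative results rest on the following lemma. It says that a test whose acceptance region contains a large ball cannot notice small displacements of the noise.

**Lemma 5.2.** *There is $c_0=c_0(\alpha,\beta)>0$ with the following property. Let $N$ be a seminorm on $\mathbb R^n\times\mathbb R^n$ with $N(x,y)\ge|x|$. Let $\theta$ be a random signal independent of $Z$, and let $b$ be a random vector that may depend on $Z$. Suppose that*
$$P(N(\theta)<\rho)\le c_0,\qquad\mathrm{TV}(Z+\theta,Z+b)\le c_0,\qquad D\,EN(b)\le c_0.$$
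*Then $\rho(L_{N'},N)\ge\rho$ for every distance $N'$ with $N\le N'\le DN$.*

**Proof.** Let $r$ be the critical value of $N'$. Since $N'(x,y)\ge|x|$, (4.2) gives $r\ge c\sqrt n$. For $0<\tau\le1/2$, (4.1) and Markov's inequality give
$$P\big(N'(Z)\le(1-\tau/\sqrt n)\,r\big)\ge1-\alpha-C\tau,\qquad P\big(N'(b)>\tau r/\sqrt n\big)\le Cc_0/\tau.$$
Take $\tau=\sqrt{c_0}$. Then
$$P\big(N'(Z+\theta)\le r,\ N(\theta)\ge\rho\big)\ge1-\alpha-C\sqrt{c_0}.$$
For small $c_0$ this exceeds $\beta$. So some signal with $N\ge\rho$ has type II error greater than $\beta$. ∎

**Proof of Theorem 2.2. Necessity.** Cotype 2 defined with Gaussian multipliers is equivalent to cotype 2 defined with signs (Maurey and Pisier [17]). So for every $\Lambda$ there are $x_1,\dots,x_k\in X$, not all zero, with
$$\sum\|x_i\|^2\ge\Lambda^2E\Big\|\sum g_ix_i\Big\|^2.$$
Let $\mathcal G$ be the group of signed permutations of the coordinates of $\mathbb R^k$. Define the $\mathcal G$-invariant seminorm
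$$\nu(y)^2=\frac a{|\mathcal G|}\sum_{U\in\mathcal G}\Big\|\sum_i(Uy)_ix_i\Big\|^2.$$
Choose $a$ so that $\max_{|y|=1}\nu(y)=1$, and let $y^*$ be a maximizer. If $e_1$ is the first basis vector, then $k\nu(e_1)^2=a\sum\|x_i\|^2$. Therefore
$$E\nu(g)^2=aE\Big\|\sum g_ix_i\Big\|^2\le k/\Lambda^2.\tag{5.4}$$

Put $n=Jk$, and define $N\in\mathcal N(X)$ on $\mathbb R^n\times(\mathbb R^k)^J$ by
$$N(x,y)^2=|x|^2+\sum_{j=1}^J\nu(y_j)^2.$$
It is bounded by the Euclidean norm, so $\rho^*(N)^2\le C\sqrt n$.

Let $\xi_j$ be independent and uniform on the orbit $\mathcal Gy^*$. They are symmetric and have covariance $I/k$. Put
$$s=c_0\Lambda/D,\qquad\tau^2=sk/\sqrt n,\qquad\theta=(0,\tau\xi_1,\dots,\tau\xi_J).$$
Then $N(\theta)^2=s\sqrt n$. Keep $k$ and $s$ fixed and let $J\to\infty$.

Let $f_1$ and $f_2$ be the densities of $g+\tau\xi_1$ and $g+\tau g'/\sqrt k$ with respect to the law of $g$, where $g'$ is an independent copy of $g$. The moments of $\xi_1$ and $g'/\sqrt k$ agree up to order three. So the Hermite expansion gives
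$$E(f_1(g)-f_2(g))^2=\sum_{l\ge4}\frac{\tau^{2l}}{l!}\big|E\xi_1^{\otimes l}-E(g'/\sqrt k)^{\otimes l}\big|^2=O(\tau^8)=O(J^{-2}).$$
Also $f_2\ge(1+\tau^2/k)^{-k/2}\ge1/2$ for large $J$. Hence the chi-squared divergence between the two laws is $O(J^{-2})$, and the total variation distance between their $J$-fold products tends to zero.

Write $Z=(Z^{(1)},Z^{(2)})$. We have shown that $\mathrm{TV}(Z+\theta,Z+b)\to0$ for
$$b=\Big(0,\ \big((1+s/\sqrt n)^{1/2}-1\big)Z^{(2)}\Big).$$
By (5.4), $EN(b)\le s/(2\Lambda)\le c_0/D$. For large $J$, Lemma 5.2 gives $\rho(L_{N'},N)^2\ge s\sqrt n$ for all admissible $N'$. Thus $e_D(N)\le CD/\Lambda$, and $\Lambda$ is arbitrary. ∎

**Proof of Theorem 2.3.** Euclidean spaces embed isometrically in $L_p$. Every finite-dimensional subspace of $L_p$ embeds almost isometrically in $\ell_p$, and hence in $X$. So the norms below can be approximated by elements of $\mathcal N_0(X)$ within factors tending to one as fast as we wish. Such an approximation does not affect the estimates. Constants in this proof may depend on $p$.

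(i) Let $n=k^2$ and $a=(n/k)^{1/4}$. On $\mathbb R^n\times\mathbb R^k$ put
$$N(x,y)^p=|x|^p+(a|y|)^p.$$
Two chi-squared tests and (4.6) show that $\rho^*(N)$ has order $n^{1/4}$. Since $\sigma(N)\le2a$, the sequence is nonparametric.

Under the hypothesis the two summands are independent and asymptotically normal, on the scales
$$d_1=n^{(p-1)/2},\qquad d_2=a^pk^{(p-1)/2}.$$
Fix $s$. If a signal with $N(\theta)=sn^{1/4}$ lies in the $i$-th block, the $i$-th summand stays within $O_P(d_i)$ of its mean under the hypothesis. Now $d_1/d_2=k^{(p-2)/4}$ tends to zero or to infinity. Put the signal in the block with the smaller scale. The power of $L_N$ then tends to $\alpha$. Since $s$ is arbitrary, $e(N)\to0$.

(ii) Let $a=n^{1/4-1/(2p)}$. On $\mathbb R^n\times\mathbb R^n$ put
$$N(x,y)^p=|x|^p+a^p\sum_i|y_i|^p.$$
For $p\ge2$ and fixed error probabilities, the minimax radius of the $\ell_p^n$-norm is $O(n^{1/(2p)})$ [11]. Combining two tests gives $\rho^*(N)\le Cn^{1/4}$.

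Let the $x$-part of $\theta$ be zero. Let its $y$-coordinates be independent, equal to $\pm1$ with probability $q/2$ each and zero otherwise, where $q=s/\sqrt n\le1/2$ and $s\ge1$. Then $N(\theta)\ge\frac12s^{1/p}n^{1/4}$ with probability tending to one.

We construct $b$ by a quantile coupling in each coordinate. Put
$$G(x)=\tfrac12\big(\Phi(x-1)+\Phi(x+1)\big),\qquad G_t=\Phi+t(G-\Phi),\qquad\zeta_t=G_t^{-1}(\Phi(g)).$$
Then $\zeta_0=g$, and $\zeta_q$ has the law of a $y$-coordinate of $Z+\theta$. We have $|G(x)-\Phi(x)|\le e^{|x|}\Phi'(x)$, and $G_t'\ge\Phi'/2$ for $t\le1/2$. Hence $|d\zeta_t/dt|\le2e^{|\zeta_t|}$. Minkowski's inequality gives $(E|\zeta_q-g|^p)^{1/p}\le Cq$.

Thus $Z+\theta$ has exactly the law of $Z+b$ for a vector $b$ with
$$EN(b)\le Can^{1/p}q=Cs\,n^{1/(2p)-1/4}.$$
For large $n$, Lemma 5.2 applies with $s=cD^{-1}n^{1/4-1/(2p)}$. It gives $e_D(N)\le Cs^{-2/p}$, which is the stated bound. ∎

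**Proof of Theorem 2.4.** We prove the bound with $3\eta$ in place of $\eta$. Put $\beta_1=\beta^*(V)+\eta$. We may assume $\beta_1<1-\alpha$.

*Step 1. A convex test in finite dimension.* Take a test $L$ of level $\alpha$ whose error on $V$ is at most $\beta^*(V)+\eta/2$. Let $L_n$ be its conditional expectation under the hypothesis, given the first $n$ coefficients in an orthonormal basis. Then
$$|E_SL-E_SL_n|\le e^{|S|^2/2}\big(E_0(L-L_n)^2\big)^{1/2}\to0$$
uniformly on the bounded set $V$. So for some $n$ the closure $V_n$ of the projection of $V$ has minimax error at most $\beta_1$. In particular $0\notin V_n$.

The set $V_n$ is compact and symmetric. By the minimax theorem it carries a least favorable prior $\pi$. Since the Bayes error is concave in the prior, $\pi$ can be taken symmetric. Its likelihood ratio
$$\psi(y)=\int\cosh\langle\theta,y\rangle\,e^{-|\theta|^2/2}\,d\pi(\theta)$$
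is even, convex, analytic and nonconstant; compare Birnbaum [3]. The Neyman–Pearson test, with acceptance region $\{\psi\le r\}$, is unique almost everywhere and is therefore minimax. Replace $\mathbb R^n$ by the span of the support of $\pi$, and $V_n$ by its projection onto this span. The sublevel sets of $\psi$ are then bounded.

The function $f(\theta)=P(\psi(\theta+Z)\le r)$ is continuous and even, and it vanishes at infinity. It is log-concave, being a convolution of log-concave functions. So $\{f>\beta_1\}$ is the open unit ball of a norm $N_0$, and
$$N_0\ge1\ \text{ on }V_n,\qquad f\le\beta_1\ \text{ on }\{N_0\ge1\}.\tag{5.5}$$
Choose $\tau>0$ so that the set $\{r<\psi\le r+2\tau\}$ has Lebesgue measure at most $\eta$. Its probability is then at most $\eta$ under every signal.

*Step 2. Combining the test and the norm.* Add $k$ further coefficients $x\in\mathbb R^k$. For $R>0$ put
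$$\Omega=\big\{(y,x):\ N_0(y)\le R,\ \ |x|\le\sqrt k+R\,(r+\tau-\psi(y))\big\}.$$
This set is compact, convex and symmetric. On $\{N_0\le R\}$ we have $R|r+\tau-\psi|\le C_R$, where $C_R$ does not depend on $k$. For large $k$, define the norm $N$ by $\Omega=\{N\le R\}$. Then
$$N_0(y)\le N(y,x)\le\max\big\{N_0(y),\ 2R|x|/\sqrt k\big\}.\tag{5.6}$$
In particular $N\ge1$ on $V$.

Let $Z'$ be the noise in the new coordinates. The variables $|Z'|-\sqrt k$ are bounded in probability uniformly in $k$. Also $P(\psi(Z)\le r+\tau/2)>1-\alpha$. So we can fix $R$ such that, for all $k$,
$$P\big((Z,Z')\in\Omega\big)\ge1-\alpha,\qquad P\big(|Z'|\le\sqrt k-R\tau\big)\le\eta.$$
By the first inequality, the acceptance region of $L_N$ is contained in $\Omega$.

Let $N(\theta,\xi)\ge1$. Suppose first that $N_0(\theta)\ge1$. Acceptance implies that $\psi(\theta+Z)\le r+2\tau$ or $|\xi+Z'|\le\sqrt k-R\tau$. The variable $|\xi+Z'|$ is stochastically larger than $|Z'|$. By (5.5), the error is at most $\beta_1+2\eta$.

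If $N_0(\theta)<1$, then (5.6) gives $|\xi|^2\ge k/(4R^2)$. The variable $|\xi+Z'|^2$ has mean $k+|\xi|^2$ and variance $2k+4|\xi|^2$. Acceptance requires it to be at most $(\sqrt k+C_R)^2$. By Chebyshev's inequality, this probability tends to zero as $k\to\infty$, uniformly in such $\xi$. Taking $k$ large completes the proof. ∎

**Proof of Theorem 3.1.** Both inequalities in (4.7) pass from $N$ to $N_\Theta$. For the right one, choose representatives of $y$ and $z$ with minimal seminorm. For the left one, choose minimal representatives $a$ of $y+z$ and $a'$ of $y-z$, and apply (4.7) to $(a+a')/2$ and $(a-a')/2$. So the lower bounds of Theorem 2.1 hold in $\mathcal N_{\rm lin}(X)$. The upper bound holds because this class contains $\mathcal N(X)$.

Suppose that $X^*$ has type 2. The normed space defined by $N_\Theta$ is 2-isomorphic to a quotient of a subspace of $\ell_2^J(X)$ for some $J$. Its dual is 2-isomorphic to a subspace of a quotient of $\ell_2^J(X^*)$. So the type 2 constant of this dual is at most twice that of $X^*$. The cotype 2 constant of a space does not exceed the type 2 constant of its dual. The sufficiency proof of Theorem 2.2 therefore applies to all $N_\Theta$ with a common constant.

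Conversely, suppose that the infimum of $e_D$ is positive. By Theorem 2.2, $X$ has cotype 2. A theorem of Pisier [19], together with the duality of [17], says that in this case either $X^*$ has type 2 or $\ell_1$ is finitely representable in $X$. We exclude the second possibility.

Let $N_1$ be any norm on $\mathbb R^n$. Up to a factor 2, it is the quotient norm for a surjection $Q:\ell_1^k\to\mathbb R^n$. Choose an isomorphism $T:\mathbb R^n\times\mathbb R^{k-n}\to\ell_1^k$ with $QT(\theta,\vartheta)=\theta$. Embed $\ell_1^k$ in $X$ with distortion at most 2, and put
$$N(\theta,\vartheta)=\|T(\theta,\vartheta)\|,\qquad\Theta=\{\theta=0\}.$$
After rescaling, $N_1\le N_\Theta\le4N_1$. Hence $e_D(N_\Theta)\le16\,e_{4D}(N_1)$. By Theorem 2.3(ii), applied to $\ell_4$, the right-hand side can be made arbitrarily small. This contradicts the assumption. ∎

**Remark 5.1.** Let $V$ be the unit sphere of a given norm on $\mathbb R^n$, and suppose that it is distinguishable. That norm satisfies (5.5) and can serve as $N_0$ in the proof of Theorem 2.4. By (5.6) we then obtain $N_0\le N\le N_0+\eta|\cdot|$ for large $k$. So every distance test becomes almost exactly minimax after an arbitrarily small additive change of the distance that uses further coefficients. The obstruction in Theorem 2.2 concerns changes that are bounded relative to the distance itself.
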